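# When Can Numerical Integration Replace Sampling? Promise-BPP-Completeness for Structured Discrete Children and Semidefinite Convex Bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

When the discrete children in a Gaussian network have log-concave likelihoods, sampling performs inference in polynomial time. For several structured families of such children, we show that matching sampling deterministically is equivalent to derandomizing all of promise-BPP. If each child is a sigmoid of the value of a semidefinite program, then approximating the probability of the evidence, or a posterior mean, is complete for promise-BPP under polynomial-time reductions. If each child is a softmax whose denominator is given by a sum-product circuit, the same holds under quasi-polynomial reductions. Approximating the volume of a convex body is also complete: under polynomial-time reductions for projections of spectrahedra, and under quasi-polynomial reductions for projections of polytopes. In dimension $D$, for any fixed $0<\delta<1$, these results allow an error of $D^{1-\delta}$ in the logarithm of the probability or volume, and of $D^{1-\delta}$ posterior standard deviations in the mean. The exponent is optimal, unless promise-BPP can be derandomized. Softmax nodes with explicitly listed values, and polytopes with explicitly listed facets, are not shown to be hard.

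## 1 Introduction

Hybrid Bayesian networks combine continuous quantities with discrete events that depend on them. A sensor fires when a concentration is high, or a controller selects a plan according to the current state. Inference in these networks comes down to multiplying a Gaussian by the likelihood of a discrete child and integrating the product.

Lerner, Segal and Koller [20] perform this operation by deterministic quadrature inside a clique tree. Their algorithm is very accurate when the integrals have low dimension. When a child has many values and many parents, or when many children must be integrated together, they suggest either giving up the accuracy guarantee or using a more scalable integrator such as Monte Carlo. Variational methods [24] and expectation propagation [23] are deterministic and scale well, but carry no general guarantee of accuracy.

For softmax children the posterior is log-concave, and sampling provably takes polynomial time [1, 21]. This rests on the work of Dyer, Frieze and Kannan [8] on the volume of a convex body. Volume is also the standard example of a problem for which randomness is necessary, since no deterministic polynomial-time algorithm can approximate it from a membership oracle [2]. That lower bound does not apply to an inference algorithm, which can read the parameters of its model. The #P-hardness of exact volume [7] and the NP-hardness of inference with many discrete parents [19] do not apply either, as they concern problems that are hard for sampling as well.

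In this paper we determine the complexity of removing randomness for several explicit families of log-concave models. We prove that a deterministic polynomial-time algorithm for children with *semidefinite scores* exists if and only if $\mathrm{prBPP}=\mathrm{prP}$, that is, if and only if every promise problem solvable in randomized polynomial time is solvable in deterministic polynomial time. The same holds for the volume of a projected spectrahedron. For *sum-product softmax* children and for projected polytopes, the equivalence holds with quasi-polynomial deterministic time on both sides.

The accuracy required is very low. The posterior mode is always within $O(D)$ standard deviations of the posterior mean. In these families, improving this deterministically to $D^{1-\delta}$ is already as hard as derandomization in general.

It is easy to hide a Boolean circuit in an arbitrary Bayesian network, or in an arbitrary membership program. Our models, however, are convex by their syntax, so they cannot test a sign or branch on it. The main idea is to build a convex function that nevertheless carries the value of a circuit, as a perturbation of inverse-polynomial size of the $\ell_1$ norm. For the polynomial-time reduction we construct a semidefinite relaxation of a circuit whose sensitivity to its inputs does not grow with its depth.

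## 2 Hybrid Bayesian Networks with Structured Children

Our networks have continuous variables $\boldsymbol X\sim N(0,I_D)$ and discrete children $A_k$. The evidence $\boldsymbol e$ says that every child takes a distinguished value $0$, and the conditional probability distributions (CPDs) satisfy

$$P(A_k=0\mid x)=\frac1{1+\exp F_k(x)} .$$

We call the convex function $F_k$ the *score* of $A_k$. We consider three formats for scores. All numbers are rational and written in binary.

A *sum-product score* is $F=\log Z$, where $Z$ is computed by a circuit of sums and products whose leaves are exponentials of affine functions of $x$. Expanding the circuit gives $Z(x)=\sum_\alpha\exp(b_\alpha+w_\alpha\cdot x)$. The child is therefore an ordinary softmax node, with the value $0$ and one value for each term $\alpha$. Only its description is compressed.

A *chain score* is the special case in which $Z$ sums over the paths of a trellis with five states per layer. This is the normalizer of a linear-chain conditional random field.

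A *semidefinite score* has the form

$$F(x)=\min_u\ \lambda_{\max}\Big(M(x)+\sum_j u_jH_j\Big),$$

where $M(x)$ is a symmetric matrix affine in $x$, and the $H_j$ are linearly independent symmetric matrices of trace zero. The minimum is attained. By the minimax theorem,

$$F(x)=\max\{\langle Y,M(x)\rangle:\ Y\text{ positive semidefinite},\ \operatorname{tr}Y=1,\ \langle Y,H_j\rangle=0\text{ for all }j\}.\tag{1}$$

Each format contains the affine scores, which give the usual sigmoid CPDs.

We also consider sharp versions of these CPDs. A *semidefinite body* is the projection onto $D$ coordinates of a set defined by a linear matrix inequality and a bounding box. A strictly feasible point is part of its description. If the matrices are diagonal, we call it a *linear body*; this is a polytope given by an extended formulation.

Fix $0<\delta<1$. We study four tasks.

- **(A)** For a network with one child, compute $P(\boldsymbol e)$ within $\pm D^{-3}$.
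- **(B)** Compute $\log P(\boldsymbol e)$ within $\pm D^{1-\delta}$.
- **(C)** Compute $E[X_1\mid\boldsymbol e]$ within $\pm2D^{1-\delta}\sqrt{\operatorname{Var}(X_1\mid\boldsymbol e)}$.
- **(V)** Compute the logarithm of the volume of a body within $\pm D^{1-\delta}$.

## 3 Inference by Sampling

We briefly review the known algorithms. The posterior is proportional to $e^{-V}$, where

$$V(x)=|x|^2/2+\sum_k\log(1+e^{F_k(x)}).$$

In each format, a score can be evaluated to any number of bits in polynomial time, and its Lipschitz constant is at most $2^{\mathrm{poly}}$, where poly denotes a polynomial in the input length.

The ellipsoid method [12] finds, deterministically and in polynomial time, a point $x^*$ with $V(x^*)\le\min V+1$. The set $\{V\le V(x^*)+1\}$ lies between known balls of radii $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, and it has a polynomial-time weak membership test. The same is true of a semidefinite body. For any such set, the ellipsoid method finds an inscribed ellipsoid whose dilate by $O(D^{3/2})$ contains the set.

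Under these conditions, randomized algorithms approximate the volume, or $\int e^{-V}$, within a factor $1\pm\epsilon$. They also sample within total variation distance $\epsilon$. Their running time is polynomial in the input length and $1/\epsilon$ [1, 8, 21].

The canonical complete problem for promise-BPP is *circuit acceptance probability*, or CAPP (see [14]). The input is a circuit $C:\{\pm1\}^n\to\{0,1\}$ of size $S$, which accepts either at least a $1-\gamma$ fraction of its inputs or at most a $\gamma$ fraction. We must decide which. Majority votes show that the constant $\gamma\in(0,1/2)$ is immaterial, also for formulas. We fix a sufficiently small absolute constant $\gamma$. In error terms that display $\gamma$, the implied constants do not depend on it.

## 4 Encoding Circuits in Convex Scores

We begin with a simple construction. Given $C$, let

$$f(x,t)=\max_{y\in\{\pm1\}^n}\big[y\cdot x+t\,(C(y)-\tfrac12)\big].$$

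This function is convex. When $t\ge0$ is small compared with every $|x_i|$, the maximizer is $y=\operatorname{sgn}x$, and $f$ equals $|x|_1+t(C(\operatorname{sgn}x)-\frac12)$. The signs of a Gaussian vector are uniform, so an integral involving $f$ reveals the acceptance probability of $C$. We isolate the properties that we need.

**Definition 1** *A $K$-encoding of $C$, for $K\ge1$, is a convex function $f$ on $\mathbb R^n\times\mathbb R$ such that, for all $t\ge0$,*

$$\big|f(x,t)-|x|_1\big|\le t/2\quad\text{for all }x,\tag{2}$$

$$\big|f(x,t)-|x|_1-t\,(C(\operatorname{sgn}x)-\tfrac12)\big|\le\gamma t\quad\text{whenever }\min_i|x_i|\ge Kt.\tag{3}$$

By adding unused inputs we may assume that $n$ is large. Put $\eta=\gamma/(n^2K)$, and let $a$ be a rational within $\eta$ of $n\sqrt{2/\pi}$. A score *realizes* $f$ if it has the form

$$F(x,t)=\beta\,(\tilde f(x,t)-a),\qquad |\tilde f-f|\le\gamma\eta,\qquad\beta\ge n/(\gamma\eta)^2 .\tag{4}$$

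The *bodies* of $f$ are the sets $\{x:f(x,t)\le a\}$ for $0\le t\le\eta$.

The encoding above has $2^n$ terms. The rest of this section replaces it by small ones.

### 4.1 Formulas and chains

Suppose that $C$ is a formula. After balancing it, we can apply Barrington's theorem [3] to obtain, in polynomial time, an equivalent branching program of width five. Step $k$ of the program reads a fixed input bit $i_k$. By adding idle steps we arrange that every bit is read exactly $K$ times. Adding unused inputs does not change $K$.

Let $y_k$ be the bit supplied at step $k$. We do not require different readings of the same input to agree. Define

$$f(x,t)=\max_{y}\Big[\frac1K\sum_k y_kx_{i_k}+t\big(\mathbf 1[\text{the program accepts }y]-\tfrac12\big)\Big].$$

The first term is at most $|x|_1$, with equality when $y_k=\operatorname{sgn}x_{i_k}$ for all $k$. This proves (2). If $\min_i|x_i|\ge Kt$, a single wrong reading loses at least $2t$ in the first term, while the second term can gain at most $t$. This proves (3).

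Now replace the maximum by $\beta^{-1}\log\sum_y\exp(\beta\,\cdot)$. This changes $f$ by at most $nK/\beta$. For a polynomially large $\beta$ we obtain a chain score that realizes $f$.

The bodies of $f$ are linear bodies of polynomial size. Indeed, dynamic programming computes $f$ from linear functions using maxima and sums. Introduce a variable for each operation, require it to be at least the result of that operation on its arguments, and require the output to be at most $a$. These constraints are linear, and their projection is $\{f\le a\}$. By (2) this set is bounded and $f(0,t)<a$. We can therefore add a bounding box, and we obtain a strictly feasible point by slightly increasing the computed values at $x=0$.

### 4.2 General circuits and the sum-product softmax

A general circuit has too much internal state for a small trellis. We deal with this by keeping only a random fingerprint of the state. The construction is an arithmetized game of the kind used in interactive proofs [9, 11, 22]. Maxima play the part of the prover, and averages play the part of the verifier's coins.

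Number the gates $g_1,\dots,g_S\in\{0,1\}$ so that the first $n$ are the inputs and $g_S$ is the output. We may assume that each $g_j$ with $j>n$ equals $1-g_ig_k$ for some $i,k<j$. Let $m=\lceil\log_2S\rceil$, and take a prime $q\ge2mS/\gamma$ of polynomial size. Assign distinct points $p_j\in\{0,1\}^m$ to the gates. Let $\ell_j$ be the multilinear polynomial over $\mathbb F_q$ that equals $1$ at $p_j$ and $0$ on the rest of $\{0,1\}^m$. Put

$$G_j=\sum_{i\le j}g_i\ell_i .$$

A *state* $(j,r,v)$, with $j\ge n$, $r\in\mathbb F_q^m$ and $v\in\mathbb F_q$, stands for the claim $G_j(r)=v$. Suppose $j>n$ and $g_j=1-g_ig_k$. Let $\zeta$ be the curve of degree at most two with $\zeta(0)=r$, $\zeta(1)=p_i$ and $\zeta(2)=p_k$. A univariate polynomial $h$ of degree at most $2m$ is *legal* in this state if

$$h(0)+\big(1-h(1)h(2)\big)\,\ell_j(r)=v .$$

A legal polynomial always exists, since we can take $h(1)=h(2)=0$ and solve for $h(0)$.

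Identify input signs with input bits, and define

$$f_{n,r,v}(x,t)=\max_{y\in\{\pm1\}^n}\Big[y\cdot x+t\big(\mathbf 1[G_n(r)=v\text{ on input }y]-\tfrac12\big)\Big],$$

$$f_{j,r,v}=\max_{h\text{ legal}}\ \frac1q\sum_{u\in\mathbb F_q}f_{j-1,\zeta(u),h(u)},\qquad f=f_{S,p_S,1}.$$

**Lemma 1** *The function $f$ is a $1$-encoding of $C$. A sum-product score realizing it, and descriptions of its bodies as linear bodies, can be computed in time $S^{O(\log S)}$.*

**Proof:** Convexity and (2) hold at level $n$, and maxima and averages preserve both.

Suppose that $\min_i|x_i|\ge t$, and judge all claims on the input $\operatorname{sgn}x$. At level $n$, a true claim has value $|x|_1+t/2$ and a false one has value $|x|_1-t/2$.

At level $j>n$, consider $h^*=G_{j-1}\circ\zeta$. It has degree at most $2m$, with $h^*(1)=g_i$ and $h^*(2)=g_k$. Hence it is legal exactly when the claim is true. In that case choosing $h^*$ leads only to true claims, and the value is $|x|_1+t/2$.

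If the claim is false, every legal $h$ differs from $h^*$. The two agree at no more than $2m$ points, so at most $2m$ of the $q$ successors are true. By induction, a false claim at level $j$ has value at most

$$|x|_1-t/2+2m(j-n)t/q .$$

The initial claim says that $C$ accepts. Together with (2), this proves (3).

The maximum at level $n$ can be computed by a trellis whose state is a partial sum of $G_n(r)$. There are $Sq^{m+1}$ states in the game and at most $q^{2m+1}$ legal polynomials in each. Thus $f$ is computed by $S^{O(\log S)}$ maxima, sums and averages. The linear bodies are obtained as in Section 4.1.

For the score, let $Z_{n,r,v}$ be the sum over $y$ of $\exp(\beta_0([\,\cdot\,]-a))$, where $[\,\cdot\,]$ is the bracket defining $f_{n,r,v}$. The same trellis computes it. Set

$$Z_{j,r,v}=\sum_{h\text{ legal}}\ \prod_{u\in\mathbb F_q}Z_{j-1,\zeta(u),h(u)} .$$

The logarithm of a sum of $k$ positive terms exceeds the largest logarithm by at most $\log k$. By induction,

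$$0\le\frac{\log Z_{j,r,v}}{\beta_0q^{\,j-n}}+a-f_{j,r,v}\le\frac{n+(j-n)(2m+1)\log q}{\beta_0}.$$

For a polynomially large $\beta_0$, the score $\log Z_{S,p_S,1}$ therefore satisfies (4), with $\beta=\beta_0q^{S-n}$. ∎

### 4.3 General circuits at polynomial size

The last construction is quasi-polynomial because a state takes about $\log^2S$ bits to write down. We now obtain polynomial size by using a semidefinite relaxation in the style of Lasserre [18].

Represent true by $+1$ and false by $-1$. A *character* on $\{\pm1\}^S$ is a monomial $\chi_U(\Delta)=\prod_{i\in U}\Delta_i$. Given a list $\mathcal L$ of characters, we write $g\preceq g'$ *over* $\mathcal L$ if $g'-g$ is a sum of squares of functions in the span of $\mathcal L$. We think of $\Delta$ as a pattern of errors, and $I_i=(1-\Delta_i)/2$ indicates an error at gate $i$.

We need a fingerprint that equals $1$ when there is no error and is nearly $0$ otherwise. This property must also have a short certificate.

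**Lemma 2** *Given $S$ and $0<\epsilon<1$, one can compute in time $\mathrm{poly}(S/\epsilon)$ a list $\mathcal L_0$ of characters containing $1$, and an average $\Phi$ of members of $\mathcal L_0$, such that over $\mathcal L_0$*

$$\pm I_i\Phi\preceq\epsilon I_i\qquad\text{for every }i.$$

The proof appears in Appendix A. We apply the lemma with $\epsilon=\gamma/(5S)$. Let $\mathcal L$ consist of the characters $\chi_{U\cap\{1,\dots,j\}}\,\chi_{U'}$ with $\chi_U\in\mathcal L_0$, $0\le j\le S$ and $|U'|\le3$. This list has polynomial size.

Let $y\in\{\pm1\}^S$ denote proposed gate values. A *pseudo-expectation* is a linear functional $\tilde E$ on the span of pairwise products from $\mathcal L$, viewed as functions of $y$, such that $\tilde E1=1$ and $\tilde Eg^2\ge0$ for every $g$ in the span of $\mathcal L$. For $j>n$, let $Q_j(y)$ indicate that $y$ violates the equation of gate $j$. It depends on at most three coordinates. Define

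$$f(x,t)=\max_{\tilde E}\ \tilde E\Big[\sum_{i\le n}x_iy_i+t\Big(\frac{y_S}2-2\sum_{j>n}Q_j\Big)\Big].\tag{5}$$

**Lemma 3** *The function $f$ is a $1$-encoding of $C$. A semidefinite score realizing it, and descriptions of its bodies as semidefinite bodies, can be computed in time $\mathrm{poly}(S)$.*

**Proof:** The function $f$ is a maximum of linear functions, so it is convex. A nonnegative function of three coordinates is the square of a function in the span of $\mathcal L$. Hence $f\le|x|_1+t/2$. Let $z$ be the true gate values on the input $\operatorname{sgn}x$. Evaluation at $y=z$ is a pseudo-expectation, so

$$f\ge|x|_1+tz_S/2 .$$

This proves (2), and the lower bound in (3).

For the upper bound, set $\Delta_i=y_iz_i$. This substitution only changes the signs of characters, so $\tilde E$ respects the relation $\preceq$ in the variables $\Delta$. Let

$$\Phi_j=\Phi(\Delta_1,\dots,\Delta_j,1,\dots,1).$$

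Then $\Phi_0=1$. Also $\pm\Phi_j\preceq1$, because $1\mp\chi=(1\mp\chi)^2/2$ for every character. By Lemma 2, $\pm I_i\Phi_j\preceq\epsilon I_i$ whenever $i\le j$. By the choice of $\mathcal L$, these inequalities may be multiplied by the indicator of any event on three coordinates.

We bound the change in the fingerprint at each gate, using the identity

$$\Phi_{j-1}-\Phi_j=I_j\,(\Phi_{j-1}-\Phi_j).$$

At an input, it gives $\Phi_{j-1}-\Phi_j\preceq2I_j$. At a gate $j$ with predecessors $i$ and $k$, we split

$$I_j=I_jI_i+I_j(1-I_i)I_k+I_j(1-I_i)(1-I_k).$$

In the first two terms an earlier error is present, so both fingerprints are small. Each of these terms contributes at most $2\epsilon$. The third term is at most $Q_j$, since a gate with correct inputs and a wrong output is violated. Hence $\Phi_{j-1}-\Phi_j\preceq4\epsilon+2Q_j$.

We sum over $j$ and use $I_S=I_S(1-\Phi_S)+I_S\Phi_S\preceq1-\Phi_S+\epsilon$. This yields

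$$\tilde EI_S\le2\sum_{i\le n}\tilde EI_i+2\sum_{j>n}\tilde EQ_j+5S\epsilon.\tag{6}$$

The coefficients in (6) do not depend on the depth of the circuit. The objective in (5) equals

$$|x|_1+\frac{tz_S}2-2\sum_{i\le n}|x_i|\,\tilde EI_i-tz_S\,\tilde EI_S-2t\sum_{j>n}\tilde EQ_j .$$

If $\min_i|x_i|\ge t$, then by (6) this is at most $|x|_1+tz_S/2+\gamma t$. This proves (3).

It remains to put $f$ in the required format. Represent $\tilde E$ by the matrix $Y_{\chi,\chi'}=\tilde E[\chi\chi']/|\mathcal L|$. The conditions on $Y$ are that it is positive semidefinite, that it has trace one, and that entries with the same product $\chi\chi'$ agree. These last equations have traceless coefficient matrices, and we take the $H_j$ to be a basis of their span. Thus (5) has the form (1), with a matrix $M(x,t)$, and $\beta(f-a)$ is a semidefinite score.

The body $\{f\le a\}$ is the projection of the set on which $aI-M(x,t)-\sum_ju_jH_j$ is positive semidefinite. On this set $x$ is bounded by (2). Since the $H_j$ are traceless and independent, $|u|\le2^{\mathrm{poly}}$. Finally, $f(0,t)\le a-1$, so the ellipsoid method finds a strictly feasible point. ∎

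Figure 1 summarizes how an encoding is used.

> Encode $C$ by $f$, and let $F(x,t)$ be a score realizing $f$. Put $t_+=\eta/3$ and $t_-=2\eta/3$.
>
> **Task (A):** Compare $P(\boldsymbol e)$ for the scores $F(\cdot,t_+)$ and $F(\cdot,t_-)$.
>
> **Task (B):** Make the same comparison with $N$ independent copies of each network.
>
> **Task (V):** Compare the $N$-fold products of the bodies at $t_+$ and $t_-$.
>
> **Task (C):** Make $t$ a continuous node shared by $N$ copies, confine it to $[t_+,t_-]$ with two sigmoid children, and see which endpoint is closer to its posterior mean.
>
> Answer "mostly accepts" if $t_+$ wins.

Figure 1: Outline of the reductions.

## 5 Analysis

We now prove that these reductions are correct, and that the tasks are no harder than CAPP.

**Theorem 1** *Fix $0<\delta<1$.*

1. *In all the formats of Section 2, each of the tasks (A), (B), (C) and (V) can be solved in deterministic polynomial time with an oracle for CAPP.*
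2. *CAPP reduces in deterministic polynomial time to each of (A), (B) and (C) for semidefinite scores, and to (V) for semidefinite bodies.*
3. *CAPP reduces in deterministic time $S^{O(\log S)}$ to each of (A), (B) and (C) for sum-product scores, and to (V) for linear bodies.*
4. *CAPP for formulas reduces in deterministic polynomial time to each of (A), (B) and (C) for chain scores, and to (V) for linear bodies.*

*The reductions in parts 2–4 make at most two calls. Their instances of (A) satisfy $1/3\le P(\boldsymbol e)\le2/3$.*

**Proof:** We begin with part 1. By Section 3, the problem of deciding whether $\log P(\boldsymbol e)\ge z+1/4$ or $\log P(\boldsymbol e)\le z-1/4$ is in promise-BPP, so it reduces to CAPP. Binary search over a range of length $2^{\mathrm{poly}}$ then solves (B), however the oracle answers outside its promise. Tasks (A) and (V) are solved in the same way.

For (C), we use the promise problem of deciding whether $P(X_1\le z\mid\boldsymbol e)$ is at least $0.6$ or at most $0.4$. Binary search gives nearby points $z<z'$ at which this distribution function is at most $0.6$ and at least $0.4$, respectively. Let $\bar x$ and $\sigma$ be the posterior mean and standard deviation of $X_1$. By Cantelli's inequality, $z\le\bar x+\sqrt{3/2}\,\sigma$ and $z'\ge\bar x-\sqrt{3/2}\,\sigma$. The Cramér–Rao inequality gives $\sigma^2\ge1/E[(\partial_1V)^2\mid\boldsymbol e]\ge2^{-\mathrm{poly}}$. Polynomially many steps therefore make $z'-z\le\sigma/2$, which suffices.

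For parts 2–4, let $f$ be the corresponding encoding from Section 4. Put $s=+1$ if $C$ mostly accepts, and $s=-1$ otherwise. We treat networks and bodies together. For networks, let $\mu$ be the standard Gaussian measure on $\mathbb R^n$, and put

$$p(t)=\int\frac{d\mu(x)}{1+\exp F(x,t)} .$$

For bodies, let $\mu$ be Lebesgue measure, and put $p(t)=\mu\{f(\cdot,t)\le a\}$. In both cases $p$ is log-concave, by Prékopa's theorem. We will show that the sign of its slope is $-s$.

The first step is to describe the distribution of $R=|x|_1$. Its density is a constant multiple of

$$\rho_n(r)=r^{n-1}\int e^{-\theta r^2|\omega|^2/2}\,d\omega,$$

where $\omega$ ranges over the unit simplex, $\theta=1$ for networks, and $\theta=0$ for bodies. On $[1,n]$, the logarithmic derivatives of $\rho_n$ and $\rho_{n-1}$ have absolute value at most $2n$.

Fix $r$ with $|r-a|\le\eta$. Given $R=r$, the density of $|x_1|$ at $u$ is proportional to $e^{-\theta u^2/2}\rho_{n-1}(r-u)$. Its logarithmic derivative is $O(n)$ on $[0,1]$. Since it is a probability density, it is itself $O(n)$ there. Hence, given $R=r$, the probability that $\min_i|x_i|<K\eta$ is $O(n^2K\eta)=O(\gamma)$.

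The signs of $x$ are uniform given its magnitudes. Therefore all but an $O(\gamma)$ fraction of the shell $\{|R-a|\le\eta\}$ is *good*, meaning that $\min_i|x_i|\ge K\eta$ and $C(\operatorname{sgn}x)-\frac12=s/2$.

Let $\kappa$ be the density of $R$ at $a$, let $p_*=\mu\{R\le a\}$, and put $\lambda=\kappa/p_*$. For bodies, $\lambda=n/a=\Theta(1)$. For networks, $R$ is log-concave with mean $n\sqrt{2/\pi}$ and variance $\Theta(n)$. A log-concave variable lies on each side of its mean with probability at least $1/e$, and its density at the mean is of the order of its inverse standard deviation [21]. So in this case $p_*\in[0.36,0.64]$, and $\kappa$ and $\lambda$ are $\Theta(n^{-1/2})$.

The next step is to estimate $p(t)$ for $0\le t\le\eta$. For networks, $p(t)$ is the probability of the event $\tilde f+\xi/\beta\le a$, where $\xi$ is an independent standard logistic variable. By (4), the probability that $|\xi|/\beta>\gamma\eta$ is at most $2e^{-\beta\gamma\eta}=O(\gamma\kappa\eta)$. We discard that event. For bodies we take $\tilde f=f$ and $\xi=0$.

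Now compare the event $\tilde f+\xi/\beta\le a$ with the event $R+st/2\le a$. By (2), they agree outside the shell. By (3), at good points they can differ only if $|R+st/2-a|\le3\gamma\eta$. These points have measure $O(\gamma\kappa\eta)$, and so do the points of the shell that are not good. The density of $R$ on the shell is $\kappa(1+O(\gamma))$. We conclude that

$$p(t)=p_*-s\kappa t/2+O(\gamma\kappa\eta).\tag{7}$$

Since $\lambda\eta=O(\gamma)$, it follows that $\log p(t)=\log p_*-s\lambda t/2+O(\gamma\lambda\eta)$. By concavity, the one-sided derivatives of $\log p$ at $t$ lie between the slopes of the chords to $t-\eta/4$ and $t+\eta/4$. For small $\gamma$, this gives

$$\lambda/4\le-s\,(\log p)'(t)\le\lambda\qquad\text{for }\eta/4\le t\le3\eta/4.\tag{8}$$

We can now treat the four tasks. For (A), equation (7) shows that both probabilities lie in $[1/3,2/3]$, and that

$$s\,(p(t_+)-p(t_-))\ge\kappa\eta/12=\Omega(\gamma n^{-5/2}/K).$$

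We add unused inputs at the outset so that $n$ exceeds a large multiple of $(K/\gamma)^2$. The gap then exceeds $2n^{-3}$, and $D=n$.

For (B) and (V), the instances have dimension $D=Nn$ and values $p(t_\pm)^N$. By (8),

$$s\,\big(N\log p(t_+)-N\log p(t_-)\big)\ge N\lambda\eta/12 .$$

This exceeds $2D^{1-\delta}$ for a suitable $N=(nK)^{O(1/\delta)}$.

For (C), the network has a continuous node $T$, which is the query variable, and $N$ blocks $x^{(k)}$ of $n$ continuous nodes. Its children have scores $F(x^{(k)},T)$ for $k\le N$, together with $N^2(t_+-T)$ and $N^2(T-t_-)$. Up to a constant, the posterior log-density of $T$ is the concave function

$$\psi(t)=-t^2/2+N\log p(t)-\log\big(1+e^{N^2(t_+-t)}\big)-\log\big(1+e^{N^2(t-t_-)}\big).$$

Let $N\ge12/\eta$ be large, and suppose that $s=+1$. By (8),

$$\psi'(t_+)\ge N^2/2-N\lambda-2\ge N\lambda/8,\qquad\psi'(t_++1/N)\le-N\lambda/4+2\le-N\lambda/8 .$$

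By concavity, the density decays at rate at least $N\lambda/8$ on both sides of $[t_+,t_++1/N]$. Since $\lambda=O(1)$, we get $E[(T-t_+)^2\mid\boldsymbol e]=O((N\lambda)^{-2})$. If $s=-1$, the same argument applies to $[t_--1/N,t_-]$.

Thus the posterior standard deviation is $O(1/(N\lambda))$, and the mean is within $O(1/(N\lambda))$ of the endpoint that corresponds to $s$. Any valid answer to (C) is within $O(D^{1-\delta}/(N\lambda))$ of that endpoint, where $D=Nn+1$. For a suitable $N=(nK)^{O(1/\delta)}$ this distance is less than $\eta/6$, so the answer determines $s$. ∎

**Corollary 1** *For semidefinite scores and bodies, each of the four tasks has a deterministic polynomial-time algorithm if and only if $\mathrm{prBPP}=\mathrm{prP}$. For sum-product scores and linear bodies, each has a deterministic quasi-polynomial-time algorithm if and only if every problem in $\mathrm{prBPP}$ does. Any one of these algorithms would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.*

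The equivalences follow directly from Theorem 1. The last statement follows from the theorem of Impagliazzo, Kabanets and Wigderson [14] that an algorithm for CAPP running in time $2^{S^{\epsilon}}$, for every $\epsilon>0$, implies this lower bound.

We next show that the thresholds in (B), (C) and (V) have the right exponent. The arguments are standard.

**Proposition 1** *Let $D\ge2$. In all the formats of Section 2, deterministic polynomial time suffices to compute a posterior mean within $3(D+1)$ standard deviations, and to compute $\log P(\boldsymbol e)$ or a log-volume within $O(D\log D)$.*

**Proof:** Let $x^*$ be as in Section 3, and put $\tau=1/(D+1)$. By convexity, $V((1-\tau)x+\tau x^*)\le V(x)+\tau$. A change of variables shows that, for $g\ge0$,

$$E[g(\boldsymbol X)\mid\boldsymbol e]\ge(1-\tau)^De^{-\tau}\,E[g((1-\tau)\boldsymbol X+\tau x^*)\mid\boldsymbol e].$$

Taking $g(x)=(x_1-\bar x)^2$ gives $\sigma^2\ge e^{-3/2}\tau^2(x_1^*-\bar x)^2$. Hence $|x_1^*-\bar x|\le3(D+1)\sigma$.

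The inscribed ellipsoid of Section 3 determines a log-volume within $O(D\log D)$. For the evidence, let $\mathcal K=\{V\le V(x^*)+1\}$. For $r\ge1$, the set $\{V\le V(x^*)+r\}$ lies in the dilate of $\mathcal K$ by $r$ about $x^*$. Therefore $\int e^{V(x^*)-V}$ lies between $e^{-1}\operatorname{vol}\mathcal K$ and $(e+D!)\operatorname{vol}\mathcal K$. ∎

## 6 Discussion

We have shown that, for structured log-concave children, the step from sampling to deterministic integration is as hard as derandomization in general. The difficulty does not come from unlikely evidence, from multiple modes, or from interactions between children. It is present with a single child and evidence of constant probability. Corollary 1 does not say that deterministic algorithms are impossible, and they exist under plausible circuit lower bounds [15]. It says that even a very weak worst-case guarantee for a deterministic method on these families would settle a central question of complexity theory.

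The ingredients of our encodings have several sources. The game of Section 4.2 uses the arithmetization of [22] and the merging of claims along a curve, as in [11]. Its use with a small-space verifier goes back to Fortnow and Lund [9]. Kalai, Raz and Regev [17] used no-signaling proofs to show that approximate linear programming over a fixed polytope is P-complete under quasi-polynomial reductions. Their result is the closest precedent that we know for the robust simulation of a circuit by a convex program. Inequality (6) achieves such a simulation with a semidefinite program of polynomial size. Appendix A uses bias amplification by expander walks, due to Rozenman and Wigderson and developed by Ta-Shma [25], and carries out its analysis with sums of squares. We know of no earlier completeness theorem for volume approximation or log-concave inference in models that are convex by their syntax.

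Deterministic guarantees are available for other families. Examples include correlation decay [10], Barvinok's approximation of certain Gaussian and exponential integrals [4], volume estimation for truncated hypercubes [13], and coarse volume bounds for polytopes with listed facets [6]. Our theorem indicates what it would take to extend such guarantees to a class that contains projections of polytopes.

The main limitation of our results is that they need compressed descriptions. We prove no hardness for a softmax whose values are listed one by one, as in the experiments of [20], or for a polytope whose facets are listed. Our encodings optimize over their auxiliary variables, and the proofs do not apply if those variables are integrated out instead. The deterministic complexity of the listed case is left open. So is the question of whether the reduction for sum-product scores and linear bodies can be made polynomial.

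## A Proof of Lemma 2

We first construct a fingerprint with constant error, and then amplify it. We may assume that $S$ is large.

Let $d=\lceil\log S/\log\log S\rceil$ and $m=\lceil\log S/\log d\rceil$. Let $q$ be the least power of $4$ with $q\ge6md$. Then $q=O(\log^2S)$, and both $q^m$ and $q^d$ are polynomial in $S$.

Choose a set of $d$ elements of $\mathbb F_q$, and assign to the gates distinct points $p_i$ of its $m$-th power. Let $P$ be the polynomial of degree less than $d$ in each variable that equals $I_i\in\mathbb F_2$ at $p_i$, and $0$ on the rest of this grid. It depends $\mathbb F_2$-linearly on the bits $I_i$. Define

$$b=\operatorname*{avg}_{r\in\mathbb F_q^m}\mathbf 1[P(r)=0]=\operatorname*{avg}_{(r,c)\in\mathbb F_q^{m+1}}(-1)^{\operatorname{Tr}(cP(r))},$$

where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Each term on the right is a character of $\Delta$. We denote it by $\phi_v$, with $v=(r,c)$.

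The restriction of $P$ to an axis-parallel line is determined by $d\log_2q$ parities. These generate at most $q^d$ characters, which we call *line characters*. There are polynomially many in all, and they include $1$, each $\phi_v$ and each $\Delta_i$. A nonnegative function of one such restriction is the square of a combination of line characters.

Fix $i$. Let $r^{(k)}$ agree with $r$ in its first $k$ coordinates and with $p_i$ in the others. Then

$$b=(1-I_i)+\sum_{k=1}^m\ \operatorname*{avg}_{r_1,\dots,r_{k-1}}\Big(\operatorname*{avg}_{r_k}\mathbf 1[P(r^{(k)})=0]-\mathbf 1[P(r^{(k-1)})=0]\Big).$$

Each large bracket depends on the restriction of $P$ to one line. It is zero if that restriction vanishes, and at most $d/q$ otherwise. Multiplying by $I_i$ gives $I_i(1/6-b)\succeq0$. Since $b$ is an average of indicators, $1/6+b\succeq0$ as well. Multiplying these two sums of squares, we obtain

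$$I_i\,b^2\preceq I_i/36.\tag{9}$$

We now amplify. The number $q^{m+1}$ of indices $v$ is a square. A fixed power of the Gabber–Galil graph [5], with self-loops added, gives a constant-degree regular graph on these indices whose walk matrix $W$ satisfies $\|W-J\|\le1/6$. Here $J$ is the averaging matrix, and inner products are normalized so that $\|\mathbf 1\|=1$. Let $\Pi=\operatorname{diag}(\phi_v)$. Choose an even $\ell=O(\log(2/\epsilon))$ with $2^{-\ell}\le\epsilon^2$, and put

$$w_k=(W\Pi)^k\mathbf 1,\qquad\Phi=\langle\mathbf 1,w_\ell\rangle.$$

A *walk character* is a product of the $\phi_v$ along a walk with at most $\ell$ vertices. There are $\mathrm{poly}(S/\epsilon)$ of them, and $\Phi$ is an average of walk characters. Let $\mathcal L_0$ consist of all products of at most four line or walk characters.

For $k\le\ell-2$, put $w=\Pi w_k$ and $W'=W-J$. Since $J\Pi J=bJ$,

$$w_{k+2}=W\Pi Ww=b\,Jw+J\Pi W'w+W'\Pi Ww.$$

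The matrix $\Pi$ preserves squared norms identically. If a constant matrix $B$ has norm at most $c$, then $c^2\|u\|^2-\|Bu\|^2$ is a sum of squares of linear forms in $u$. So is $3\sum_{j=1}^3\|u_j\|^2-\|\sum_{j=1}^3u_j\|^2$ in the $u_j$. Together with (9), these facts give

$$I_i\|w_{k+2}\|^2\preceq3I_i\Big(b^2\langle\mathbf 1,w\rangle^2+\frac2{36}\|w\|^2\Big)\preceq\frac14\,I_i\|w_k\|^2 .$$

All the squares used here are over $\mathcal L_0$. The longest products arise when we multiply the certificate (9), which uses three line characters, by $\langle\mathbf 1,w\rangle^2$, which uses one walk character.

Iterating, and using $\Phi^2\preceq\|w_\ell\|^2$, we get $I_i\Phi^2\preceq\epsilon^2I_i$. Finally,

$$\epsilon I_i\mp I_i\Phi=\frac{I_i}{2\epsilon}\Big[(\epsilon\mp\Phi)^2+(\epsilon^2-\Phi^2)\Big]\succeq0 .\qquad∎$$
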